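# FAST STABLE MODES MAKE THE CIRCLE CRITERION SHARP FOR A PARALLEL ROBBINS–MONRO METHOD

Claude

*Autonomous unpublished manuscript*

### Abstract

Zhu and Yin obtained the speed $o(n^{-\delta})$, $\delta<\frac12$, for a parallel Robbins–Monro method with gain $1/n$, Jacobian $-A$ and computation times at most $M$. They assumed that $A$ is symmetric with eigenvalues above $M/2$, and that the mean computation times converge. Without symmetry and convergent means, the circle criterion still supplies an exponent $\kappa(A)$. We show that this exponent becomes sharp when the matrix is doubled, fast stable modes are adjoined, and coordinates are rotated.

For every invertible $K$ and every $\beta>\kappa(K)$ we construct a real matrix $A$, unitarily similar to $K\oplus\bar K\oplus B$ with $B$ normal and $\kappa(B)$ as large as desired, and deterministic computation times in $\{1,M\}$. For these, the linear algorithm with Gaussian noise satisfies $\limsup n^\beta|x_n|=\infty$ a.s. The number of processors is finite but is not estimated. It follows that $\{\kappa\ge\frac12\}$ is maximal among the classes of invertible matrices that guarantee the speed of Zhu and Yin for all computation times bounded by $M$ and are closed under direct sums and orthogonal similarity.

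## §1. Introduction

In the parallel Robbins–Monro (RM) method of [1], [2], each processor owns one coordinate. It reads the state, computes for at most $M$ units of time, writes its correction, and reads again. Let $-A$ be the Jacobian of the regression function at its root $0$. The speed theorem of Zhu and Yin [1] assumes that $A$ is symmetric with smallest eigenvalue $\rho>M/2$, and that each processor has a limiting mean computation time. They also suggest that general stable matrices could be treated.

The condition $\rho>M/2$ is attractive because it involves neither the individual speeds nor the orthonormal basis in which the work is divided. We ask how far a condition of this kind can be weakened when the bound $M$ is all that is known about the computation times.

Let $M\ge2$ be an integer and put
$$m=\frac1M,\qquad c=\frac{1+m}2,\qquad h=\frac{1-m}2 .$$
The speed of a processor lies in $[m,1]=[c-h,c+h]$. By the work of Borkar [3] and of Perkins and Leslie [4], the relevant mean equation is
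$$\dot x=-\Theta(t)Ax,\qquad \Theta(t)\ \text{diagonal with entries in }[m,1]. \tag{1.1}$$
The standard test for such an equation is the circle criterion [5]. For an invertible complex matrix $A$, the decay exponent which it certifies is
$$\kappa(A)=\inf_{z\in\Lambda(A)}\operatorname{Re}z,\qquad \Lambda(A)=\{z\in\mathbb C:\ |(cA-z)e|<h|Ae|\ \text{for some complex vector } e\}. \tag{1.2}$$
If $A$ is normal, $\kappa(A)$ is the minimum over its eigenvalues of
$$\Psi(\lambda)=c\operatorname{Re}\lambda-h|\lambda| .$$
The region $\{\Psi>\frac12\}$ is bounded by a branch of a hyperbola with vertex $M/2$. Its intersection with the real axis is the eigenvalue condition of [1]. Under standard assumptions on the noise, and assuming consistency in the nonlinear case, we check that $\kappa(A)>\frac12$ gives the speed of [1]. With i.i.d. noise independent of the computation times and a quadratic remainder, it also gives a central limit theorem. This part uses known tools.

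Our main result is the converse construction, Theorem 3. There is good reason to expect $\kappa$ to be pessimistic, since (1.2) treats $\Theta-cI$ as an arbitrary complex matrix of norm at most $h$, whereas processors produce only real diagonal ones. For example, let $M=10$ and
$$A=\begin{pmatrix}24&18\\-18&24\end{pmatrix}.$$
Then $\kappa(A)=-0.3$, although by diagonal dominance every solution of (1.1) decays at least like $e^{-0.6t}$.

Nevertheless, Theorem 3 gives a real normal matrix with simple eigenvalues $24\pm18\mathrm i$, all of whose other eigenvalues satisfy $\Psi>10^6$, for which the linear algorithm with Gaussian noise and suitable computation times grows faster than $n^{0.29}$ along a subsequence. The added modes are extremely stable on their own. Their role is to let real diagonal speeds imitate a complex perturbation. The same can be done for every invertible matrix, normal or not, once it is paired with its conjugate.

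The closest earlier results make a stability test exact by enlarging the set of perturbations. Scaled small-gain tests are necessary when the perturbation is a time-varying operator with memory [6], [7]. The usual bound for the structured singular value [8] and the Zames–Falb test [9] become exact when the system is replicated and the perturbation may mix the copies. These results do not apply to (1.1), where the perturbation must remain real, diagonal and memoryless. We know of no earlier converse of the present kind for such perturbations.

Several ingredients are borrowed. The power functions in Lemma 4 are the classical near-extremals for conjugate function inequalities [10]. Adding rapid oscillations to meet a pointwise constraint is the basic idea of convex integration; see [11]. Cyclic shifts of periodic signals are also used in [9].

Section 2 describes the algorithm. Sections 3 and 4 prove the positive results. Section 5 constructs the matrix and the periodic speeds, and Section 6 converts them into a lower bound for the algorithm.

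## §2. The Algorithm

There are $r$ processors. The $k$th iteration of processor $i$ lasts $y^i_k$ units of time, and its iterations start at the times
$$\tau^i_0=1,\qquad \tau^i_k=\tau^i_{k-1}+y^i_k .$$
Given $x_1\in\mathbb R^r$, a regression function $b$ and noise vectors $\xi_n$, the algorithm is
$$x^i_{\tau^i_{k+1}}=x^i_{\tau^i_k}+\frac1{\tau^i_k}\Big(b^i(x_{\tau^i_k})+\xi^i_{\tau^i_k}\Big),\qquad x^i_n=x^i_{\tau^i_k}\quad(\tau^i_k\le n<\tau^i_{k+1}). \tag{2.1}$$
This is the untruncated recursion to which the rate analysis in [1] is reduced.

Let $I_n$ be the diagonal matrix whose $i$th entry is $1$ if processor $i$ starts an iteration at time $n$, and $0$ otherwise. As in perturbed iterate analysis [12], we introduce a sequence which records each correction when it is started:
$$w_1=x_1,\qquad w_{n+1}=w_n+\frac1nI_n\big(b(x_n)+\xi_n\big). \tag{2.2}$$
If $s_i(n)$ is the last starting time of processor $i$ not exceeding $n$, then
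$$x^i_n=w^i_{s_i(n)} . \tag{2.3}$$

We shall use the following conditions on a sample path, with $\delta\ge0$ fixed.

**(A1)** The $y^i_k$ are integers in $[1,M]$.

**(A2)** $I_n\xi_n=\phi_n+\psi_n$, where $\sum n^{\delta-1}\phi_n$ converges and $n^\delta\psi_n\to0$.

**(A3)** $A$ is real and invertible. Either $b(x)=-Ax$ for all $x$, or else $b(x)=-Ax+o(|x|)$ as $x\to0$ and $x_n\to0$.

**Remark.** Condition (A1) allows any dependence of the computation times on the state and the noise. It implies $n-M<s_i(n)\le n$. Condition (A2) holds a.s. for every $\delta<\frac12$ if $I_n\xi_n$ is a martingale difference sequence with bounded second moments.

A prime denotes transposition, $\mathrm i$ is the imaginary unit, and $a^\pm=\max(\pm a,0)$. The constant $C$ may change from line to line. Put
$$H_L=\{\lambda\in\mathbb C:\Psi(\lambda)>L\}.$$
The function $\Psi$ is positively homogeneous, superadditive and $1$-Lipschitz, and $\Psi(a)=ma$ for $a\ge0$. Thus $H_L$ is open, symmetric about the real axis, and contains $H_L+[0,\infty)$.

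**Lemma 1.** *The set $\Lambda(A)$ is open and contains $c\lambda$ for every eigenvalue $\lambda$ of $A$. The exponent $\kappa$ is invariant under complex conjugation and unitary similarity, and*
$$\kappa(A\oplus B)=\min(\kappa(A),\kappa(B)).$$
*If $A$ is normal, then $\kappa(A)=\min\Psi(\lambda)$ over its eigenvalues.*

*Proof.* The first assertions are immediate from (1.2). The quadratic form $|(cA-z)e|^2-h^2|Ae|^2$ is additive over direct sums, so $\Lambda(A\oplus B)=\Lambda(A)\cup\Lambda(B)$. For a scalar $\lambda\ne0$, the set $\Lambda(\lambda)$ is the open disc with centre $c\lambda$ and radius $h|\lambda|$. ∎

## §3. $x_n=o(n^{-\delta})$

Define $\Phi_{k,k}=I$ and $\Phi_{n+1,k}=(I-I_nA/n)\Phi_{n,k}$.

**Lemma 2.** *Assume* (A1). *Let $A$ be real and invertible, and $0<\beta<\kappa(A)$. Then $\|\Phi_{n,k}\|\le C(k/n)^\beta$ for $n\ge k\ge1$, where $C$ does not depend on the computation times.*

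*Proof.* The function $R(z)=hA(cA-z)^{-1}$ is analytic in $\operatorname{Re}z<\kappa(A)$. It has norm at most $1$ there and vanishes at infinity. The maximum principle, applied to $f^*R(z)e$ for unit vectors $e,f$, shows that its norm is less than $1$ there. Hence $F=\beta I-cA$ is stable and
$$\sup_{\omega\in\mathbb R}\|hA(\mathrm i\omega-F)^{-1}\|<1 .$$
The strict bounded real lemma [13] states that these two properties imply the existence of a real positive definite $P$ with
$$F'P+PF+P^2+h^2A'A<0 .$$
If $\Theta$ is diagonal with entries in $[m,1]$, then $\|\Theta-cI\|\le h$, and so
$$2x'P(\beta I-\Theta A)x\le 2x'PFx+|Px|^2+h^2|Ax|^2\le0 .$$

By (A1), $\Theta_n=M^{-1}\sum_{l=n}^{n+M-1}I_l$ is such a matrix. Moreover,
$$\Phi_{n+M,n}=I-\frac Mn\Theta_nA+O(n^{-2}).$$
In the norm $(x'Px)^{1/2}$, this operator therefore has norm at most $1-M\beta/n+O(n^{-2})$. Multiplying these bounds proves the lemma. ∎

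**Theorem 1.** *On every sample path satisfying* (A1)–(A3) *with $0\le\delta<\kappa(A)$, we have $x_n=o(n^{-\delta})$.*

*Proof.* Summation by parts gives $\sum_{k\ge n}\phi_k/k=o(n^{-\delta})$. Put $u_n=w_n+\sum_{k\ge n}\phi_k/k$. Then
$$u_{n+1}=\Big(I-\frac1nI_nA\Big)u_n+\frac{e_n}n,\qquad e_n=I_n\big(b(x_n)+Au_n\big)+\psi_n .$$
Let $Z_n=1+\max_{l\le n}l^\delta|x_l|$. Since $I_n\xi_n/n=o(n^{-\delta})$, equations (2.2) and (2.3) give $|u_n-x_n|=o(n^{-\delta}Z_n)$. By (A3) it follows that $|e_n|\le\varepsilon_nn^{-\delta}Z_n$ with $\varepsilon_n\to0$.

Choose $\beta\in(\delta,\kappa(A))$. By Lemma 2,
$$n^\delta|u_n|\le Cn^{\delta-\beta}\Big(|u_1|+Z_n\sum_{k<n}\varepsilon_kk^{\beta-\delta-1}\Big)=o(Z_n).$$
Thus $n^\delta|x_n|=o(Z_n)$. This forces $Z_n$ to be bounded, and then $n^\delta x_n\to0$. ∎

## §4. Asymptotic Normality

Since the speeds need not converge, we normalize by a covariance which depends on $n$. We add one condition.

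**(A4)** The $\xi_n$ are i.i.d. with mean zero and finite positive definite covariance $\Sigma$, and they are independent of the computation times. Moreover, $b(x)=-Ax+O(|x|^2)$ as $x\to0$.

Put
$$C_{n,k}=\frac{\sqrt n}{k}\Phi_{n,k+1}I_k,\qquad S_n=\sum_{k<n}C_{n,k}\Sigma C_{n,k}' .$$

**Lemma 3.** *If* (A1) *holds and $\kappa(A)>\frac12$, then $\max_k\|C_{n,k}\|\to0$ and $\sum_k\|C_{n,k}\|^2\le C$. For large $n$, $C^{-1}I\le S_n\le CI$.*

*Proof.* Choose $\beta\in(\frac12,\kappa(A))$. Lemma 2 gives $\|C_{n,k}\|\le Cn^{1/2-\beta}k^{\beta-1}$, which proves everything except the lower bound for $S_n$.

Let $\sigma$ be the least eigenvalue of $\Sigma$. The sum of $I_k\Sigma I_k$ over any $M$ consecutive indices is at least $\sigma I$. For $\eta\le\frac12$ and $(1-\eta)n\le k<n$ we have $\|\Phi_{n,k+1}-I\|\le C\eta$. So, for a small fixed $\eta$, each block of $M$ such indices contributes at least $\sigma I/(2n)$ to $S_n$. There are at least $\eta n/M-2$ disjoint blocks. ∎

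**Theorem 2.** *Suppose that* (A1) *and* (A3) *hold a.s., that* (A4) *holds, and that $\kappa(A)>\frac12$. Then*
$$S_n^{-1/2}\sqrt n\,x_n\xrightarrow{D}N(0,I).$$

*Proof.* Theorem 1 gives $x_n=o(n^{-1/3})$ a.s. Also $\xi_n=o(\sqrt n)$ a.s. Hence both $w_n-x_n$ and $b(x_n)+Aw_n$ are $o(n^{-1/2})$ a.s. By (2.2) and Lemma 2,
$$\sqrt n\,x_n=\sum_{k<n}C_{n,k}\xi_k+o(1)\quad\text{a.s.}$$
Conditionally on the computation times, the sum has covariance $S_n$, and it satisfies Lindeberg's condition by Lemma 3. Apply the central limit theorem conditionally, and then take expectations. ∎

## §5. Periodic Speeds

Fix an invertible complex square matrix $K$, a number $\beta>\kappa(K)$, and $L>0$. The open set $\Lambda(K)$ contains a point off both axes with real part less than $\beta$. Interchanging $K$ and $\bar K$ if necessary, we write it as $\beta_0-\mathrm i\omega$, where
$$\beta_0<\beta,\qquad \beta_0\ne0,\qquad \omega>0 .$$
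Put $z_k=\beta_0-\mathrm ik\omega$ for $k\in\mathbb Z$. Increasing $L$ only shrinks $H_L$, so we may assume $L\ge|\beta_0|$.

We seek a solution $e^{-\beta_0t}X(t)$ of (1.1) with $X$ periodic. In terms of $g=AX$ and $v=\beta_0X-\dot X$, the equation reads $v=\Theta g$. We shall choose the coordinates of $g$ and $v$ first, and define $A$ afterwards, one harmonic at a time.

Call a pair $(g,v)$ of real trigonometric polynomials a *wave* if $v=\theta g$ for some continuous $2\pi$-periodic function $\theta$ with values in $[m,1]$. Fourier coefficients and $L^2$ norms are taken with respect to normalized measure. For a finite family of waves $(g_j,v_j)$ and $k\ge0$, define
$$G_k=\sum_j\binom{\hat g_j(k)}{\hat v_j(k)}\binom{\hat g_j(k)}{\hat v_j(k)}^{*}=\begin{pmatrix}U_k&W_k\\ \overline{W}_k&V_k\end{pmatrix},\qquad \Gamma_k=\frac{\Psi(z_kW_k)-LV_k}{|z_k|}. \tag{5.1}$$
We call $\Gamma_k$ the *surplus* at harmonic $k$. We shall see that a harmonic with positive surplus can be realized with eigenvalues in $H_L$.

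When families are joined, $G_k$ is additive and $\Gamma_k$ is superadditive. To take a wave *with weight* $\gamma\ge0$ means to multiply it by $\sqrt\gamma$. This multiplies its $G_k$ and $\Gamma_k$ by $\gamma$.

The first lemma gives two functions with disjoint supports and prescribed means whose oscillating parts are almost conjugate.

**Lemma 4.** *Let $0<\varepsilon<\pi/4$. For every $(p_0,q_0)\in\mathbb R^2$ there are real $2\pi$-periodic functions $p(s),q(s)$ in $L^2$, with means $p_0,q_0$, such that $pq=0$ and*
$$\sum_{l\ge1}|\hat p(l)-\mathrm i\hat q(l)|^2\le\frac{\varepsilon^2}{\sin2\varepsilon}\,(|p_0|+|q_0|)^2. \tag{5.2}$$
*They are jointly measurable in $(p_0,q_0,s)$, and their norms are at most $C_\varepsilon(|p_0|+|q_0|)$. Replacing $q_0$ by $-q_0$ replaces them by $p(-s)$ and $-q(-s)$.*

*Proof.* If $p_0q_0=0$, take constants.

Let $p_0,q_0>0$. Put $\vartheta=\pi/2-\varepsilon$ and $\alpha=\vartheta/\pi<\frac12$. The point $\zeta=(p_0+e^{\mathrm i\vartheta}q_0)^{1/\alpha}$ lies in the upper half-plane. On the unit disc define
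$$f(u)=\Big(\operatorname{Re}\zeta+\mathrm i\operatorname{Im}\zeta\,\frac{1+u}{1-u}\Big)^{\alpha}.$$
Since $|f(u)|\le C|1-u|^{-\alpha}$, this function belongs to the Hardy space $H^2$. Its boundary value at $e^{\mathrm is}$ is $p(s)+e^{\mathrm i\vartheta}q(s)$, where
$$p=(\chi^+)^\alpha,\qquad q=(\chi^-)^\alpha,\qquad \chi(s)=\operatorname{Re}\zeta-\operatorname{Im}\zeta\,\cot(s/2).$$
Thus $pq=0$. The mean of $f$ is $f(0)=p_0+e^{\mathrm i\vartheta}q_0$, so $p$ and $q$ have the required means. The mean of $f^2$ is $f(0)^2$, that is,
$$\|p\|^2+e^{2\mathrm i\vartheta}\|q\|^2=f(0)^2 .$$
Taking imaginary parts gives $\|q\|^2\le(p_0+q_0)^2/\sin2\varepsilon$, and the identity then bounds $\|p\|$ as well.

The negative Fourier coefficients of $f$ vanish. Taking conjugates, we get $\hat p(l)=-e^{-\mathrm i\vartheta}\hat q(l)$ for $l\ge1$. Since $|e^{-\mathrm i\vartheta}+\mathrm i|\le\varepsilon$, (5.2) follows.

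For general signs $\sigma_1,\sigma_2$ of $p_0,q_0$, start from the functions for $(|p_0|,|q_0|)$ and use $\sigma_1p(\sigma_1\sigma_2s)$ and $\sigma_2q(\sigma_1\sigma_2s)$. This changes $\hat p(l)-\mathrm i\hat q(l)$ only by a sign and possibly a conjugation. It also gives the stated symmetry. ∎

We use the invertible change of variables
$$g=\sqrt M\,p+q,\qquad v=\sqrt m\,p+q . \tag{5.3}$$
Here $v=mg$ when $q=0$, and $v=g$ when $p=0$. For $a=(a_1,a_2)\in\mathbb R^2$, let $G(a)=\binom gv\binom gv^*$, where $(g,v)$ corresponds to $(p,q)=(a_1,-\mathrm ia_2)$.

The next lemma is the central step. It says that any of these matrices can be approximately imposed on the first harmonic, at almost no cost to the other harmonics.

**Lemma 5.** *For every $a\in\mathbb R^2$ and $\eta>0$ there is a wave with*
$$\|G_1-G(a)\|<\eta,\qquad \Gamma_0^-+\sum_{k\ge2}\Gamma_k^-<\eta .$$

*Proof.* For each $t$, apply Lemma 4 to $(2a_1\cos t,\,2a_2\sin t)$. This gives square integrable functions $p(t,s),q(t,s)$ on the torus. Define $g,v$ by (5.3). Then $v=\theta g$ with $\theta$ measurable and $\{m,1\}$-valued. The coefficients $\hat g(k,0),\hat v(k,0)$ vanish unless $k=\pm1$, and for $k=1$ they give the matrix $G(a)$.

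Under $(t,s)\mapsto(-t,-s)$, the function $p$ is even and $q$ is odd. So for each $(k,l)$ we can write $\hat p(k,l)=f_1$ and $\hat q(k,l)=-\mathrm if_2$ with $f_1,f_2$ real. Then
$$W:=\hat g(k,l)\overline{\hat v(k,l)}=f_1^2+f_2^2+2\mathrm ih\sqrt M\,f_1f_2 .$$
Since $1+Mh^2=Mc^2$, we have $|W|\le c\sqrt M\,(f_1^2+f_2^2)$. Consequently
$$\Psi(-\mathrm iW)\ge-ch\sqrt M\,(f_1-f_2)^2=-ch\sqrt M\,|\hat p(k,l)-\mathrm i\hat q(k,l)|^2 .$$
By Parseval's identity in $t$ and (5.2), we can choose $\varepsilon$ so small that
$$\mathcal D(g,v):=\sum_{k\in\mathbb Z}\sum_{l\ge1}\Big[\Psi\big(-\mathrm i\,\hat g(k,l)\overline{\hat v(k,l)}\big)\Big]^-<\frac\eta2 .$$
The functional $\mathcal D$ is continuous on $L^2\times L^2$, by the Lipschitz property of $\Psi$ and the Cauchy–Schwarz inequality.

Let $\tilde g,\tilde\theta$ be Fejér means of $g,\theta$, and put $\tilde v=\tilde\theta\tilde g$. Then $m\le\tilde\theta\le1$. As the order increases, $\tilde g\to g$ in $L^2$ and $\tilde\theta\to\theta$ boundedly in measure, so $\tilde v\to v$ in $L^2$. Fix an order so high that:

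1. $\mathcal D(\tilde g,\tilde v)<\eta/2$;
2. the coefficients with index $(1,0)$ give a matrix at distance less than $\eta$ from $G(a)$;
3. the coefficients with indices $(k,0)$, $k=0,2,3,\dots$, give $\sum_k(|W_k|+LV_k/|\beta_0|)<\eta/2$.

For an integer $N$, the pair $(\tilde g(t,Nt),\tilde v(t,Nt))$ is a wave. If $N$ is large, the finitely many indices $(k,l)$ which occur give distinct harmonics $k+lN$. The nonnegative harmonics come from $l=0$, $k\ge0$, and from $l\ge1$.

The harmonics with $l=0$ are controlled by properties 2 and 3, since $|\Gamma_k|\le|W_k|+LV_k/|\beta_0|$. For $l\ge1$, as $N\to\infty$,
$$\frac{z_{k+lN}}{|z_{k+lN}|}\to-\mathrm i,\qquad \frac{L}{|z_{k+lN}|}\to0 .$$
The sum of the corresponding $\Gamma^-_{k+lN}$ therefore tends to $\mathcal D(\tilde g,\tilde v)$. A sufficiently large $N$ gives the result. ∎

The remaining small deficits must be removed exactly. We use one wave which draws on the first harmonic to create a surplus at harmonic $0$, and others which carry this surplus to any higher harmonic.

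**Lemma 6.** (i) *There is a wave with $\Gamma_0>0$ and $\Gamma_k=0$ for all $k\ge2$.*

(ii) *There is a constant $C_0>0$ such that, for each $k\ge2$, some wave containing only the harmonics $0,\pm k$ has $\Gamma_k\ge1$ and $\Gamma_0\ge-C_0$.*

*Proof.* (i) Take
$$v=a+\cos t,\qquad g=\Big(\frac{M+1}2+\frac{M-1}2\cos t\Big)v .$$
The factor multiplying $v$ lies in $[1,M]$, so this is a wave. For $k\ge2$ we have $W_k=V_k=0$. Also
$$W_0=\frac{M-1}4a+\frac{M+1}2a^2,\qquad V_0=a^2 .$$
Hence $\Gamma_0>0$ when $a$ is small and has the sign of $\beta_0$.

(ii) Since $m<c<1$, we can fix $\zeta\in(0,1)$ with $m\le c\frac{1-\zeta}{1+\zeta}$ and $c\frac{1+\zeta}{1-\zeta}\le1$. For $0<a\le\zeta$ take
$$g=1+\zeta\cos(kt-\arg z_k),\qquad v=c(1+a\cos kt).$$
This is a wave, and
$$\Gamma_k\ge\frac{ca}4\Big(m\zeta-\frac{Lca}{|\beta_0|}\Big).$$
Fix $a$ so that the right side is positive. Neither this bound nor the values $W_0=c$, $V_0=c^2$ depend on $k$. A common weight finishes the proof. ∎

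We now bring in $K$. Choose a vector $e$ with $|(cK-z_1)e|<h|Ke|$, and put
$$E_K=\sum_j\binom{(Ke)_j}{z_1e_j}\binom{(Ke)_j}{z_1e_j}^*,\qquad E_\lambda=\binom{\lambda}{z_1}\binom{\lambda}{z_1}^* .$$
Let $\mathcal C$ be the cone of finite nonnegative combinations of $E_K$ and the $E_\lambda$ with $\lambda\in H_L$. It lies in the four-dimensional real space of Hermitian $2\times2$ matrices. Its elements are positive semidefinite, so its interior points are positive definite.

**Lemma 7.** *There are an integer $d\ge2$ and a finite family of waves of degree at most $d$ such that $G_1$ is interior to $\mathcal C$ and $\Gamma_k>0$ for $k=0,2,3,\dots,d$.*

*Proof.* Let $\mathcal Q$ be the real linear functional on Hermitian matrices whose value at $\binom gv\binom gv^*$ is
$$|v-cg|^2-h^2|g|^2=\operatorname{Re}\big[(v-g)\overline{(v-mg)}\big].$$
Then $\mathcal Q(E_K)<0$. For $\lambda\in H_L$ we have $|c\lambda-z_1|\ge c\operatorname{Re}\lambda-\beta_0>h|\lambda|$, so $\mathcal Q(E_\lambda)>0$.

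The functions $1,\operatorname{Re}\lambda,\operatorname{Im}\lambda,|\lambda|^2$ are linearly independent on $H_L$. Hence the cone generated by the $E_\lambda$ alone has an interior point, and $\mathcal Q$ is positive at that point. Adding a suitable positive multiple of $E_K$, we get an interior point $G^\circ$ of $\mathcal C$ with $\mathcal Q(G^\circ)=0$.

In the variables (5.3), $\mathcal Q$ is a nonzero multiple of $\operatorname{Re}(p\bar q)$. In those variables $G^\circ$ therefore has the form
$$\begin{pmatrix}R_{11}&\mathrm iR_{12}\\-\mathrm iR_{12}&R_{22}\end{pmatrix},$$
where $R=(R_{jk})$ is real, symmetric and positive semidefinite. Writing $R=aa'+\tilde a\tilde a'$ with $a,\tilde a\in\mathbb R^2$, we obtain
$$G^\circ=G(a)+G(\tilde a).$$

Take the wave of Lemma 6(i), with a positive weight so small that the sum of its $G_1$ and $G^\circ$ is still interior to $\mathcal C$. Let $\gamma>0$ be its surplus at harmonic $0$. Join to it the waves of Lemma 5 for $a$ and $\tilde a$. Choose their tolerance $\eta$ so small that $G_1$ for the three waves together is interior to $\mathcal C$, and
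$$(2+3C_0)\eta<\gamma .$$
This family has $\Gamma_0\ge\gamma-2\eta$ and $\sum_{k\ge2}\Gamma_k^-<2\eta$.

Let $d\ge2$ bound its degrees. For each $k=2,\dots,d$, add the wave of Lemma 6(ii) with weight $\Gamma_k^-+\eta/d$. This leaves $G_1$ unchanged and makes $\Gamma_2,\dots,\Gamma_d$ positive. The added weights total less than $3\eta$, so the new surplus at harmonic $0$ is at least $\gamma-2\eta-3C_0\eta>0$. ∎

**Lemma 8.** *There are a real matrix $A$, unitarily similar to $K\oplus\bar K\oplus B$ with $B$ diagonal with entries in $H_L$, and continuous speeds $\Theta(t)$ of period $T=2\pi/\omega$, such that* (1.1) *has a nonzero solution with $x(t+T)=e^{-\beta_0T}x(t)$.*

*Proof.* Take the family $(g_j,v_j)$, $1\le j\le J$, of Lemma 7, with $v_j=\theta_jg_j$. By adding zero waves we may make $J$ as large as needed. For $|k|\le d$ define vectors in $\mathbb C^J$ by
$$\mathbf g_k=(\hat g_j(k))_j,\qquad \mathbf x_k=(\hat v_j(k)/z_k)_j .$$
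We first find matrices $A_k$ with $A_k\mathbf x_k=\mathbf g_k$.

Let $k\in\{0,2,\dots,d\}$. Since $\Gamma_k>0$, we have $V_k>0$ and
$$\lambda:=\frac{\mathbf x_k^*\mathbf g_k}{|\mathbf x_k|^2}=\frac{z_kW_k}{V_k}\in H_L .$$
Choose $\varepsilon>0$ with $\lambda-\varepsilon\in H_L$, and put
$$f=\mathbf g_k-(\lambda-\varepsilon)\mathbf x_k,\qquad A_k=(\lambda-\varepsilon)I+\frac{ff^*}{\varepsilon|\mathbf x_k|^2}.$$
Since $f^*\mathbf x_k=\varepsilon|\mathbf x_k|^2$, we have $A_k\mathbf x_k=\mathbf g_k$. The matrix $A_k$ is normal, with spectrum in $\lambda-\varepsilon+[0,\infty)\subset H_L$. For $k=0$ it is real.

For $k=1$, write $G_1=\gamma_0E_K+\sum_{j\ge1}\gamma_jE_{\lambda_j}$ with $\gamma_j\ge0$ and $\lambda_j\in H_L$. Put
$$\tilde K=K\oplus\operatorname{diag}(\lambda_1,\lambda_2,\dots),\qquad u=(\sqrt{\gamma_0}\,e,\sqrt{\gamma_1},\sqrt{\gamma_2},\dots).$$
Allowing zero coefficients, we may assume that $\tilde K$ has order $J$. The pairs $(\tilde Ku,z_1u)$ and $(\mathbf g_1,z_1\mathbf x_1)$ have the same inner products, so a unitary matrix $O$ carries the first pair to the second. Set $A_1=O\tilde KO^*$. Finally, set $A_{-k}=\bar A_k$ for $1\le k\le d$.

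Let $t_\nu=2\pi\nu/(2d+1)$ for $0\le\nu\le2d$. Define $A$ on $(\mathbb C^J)^{2d+1}$ by
$$A\,(e^{\mathrm ikt_\nu}u)_\nu=(e^{\mathrm ikt_\nu}A_ku)_\nu,\qquad u\in\mathbb C^J,\quad |k|\le d .$$
This matrix commutes with conjugation, so it is real. The discrete Fourier transform shows that it is unitarily similar to $\bigoplus_{|k|\le d}A_k$, which gives the required form.

Put
$$X_\nu(t)=\sum_{|k|\le d}\mathbf x_ke^{\mathrm ik(\omega t+t_\nu)} .$$
Then $X=(X_\nu)_\nu$ is real, $T$-periodic and not identically zero. Coordinate by coordinate,
$$(AX)_{\nu,j}=g_j(\omega t+t_\nu),\qquad (\beta_0X-\dot X)_{\nu,j}=v_j(\omega t+t_\nu).$$
Give coordinate $(\nu,j)$ the speed $\theta_j(\omega t+t_\nu)$. Then $x(t)=e^{-\beta_0t}X(t)$ solves (1.1). ∎

## §6. $x_n\ne O(n^{-\beta})$

It remains to realize the speeds by computation times, and to show that the slow solution survives the delays and the noise.

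**Lemma 9.** *Let $A$ be real, and let the speeds $\Theta=\operatorname{diag}(\theta_i)$ in* (1.1) *be continuous and $T$-periodic. Suppose that the solution map $\Pi$ of* (1.1) *over $[0,T]$ has spectral radius $\varrho>e^{-\beta T}$. Then there are deterministic computation times in $\{1,M\}$ such that, for $b(x)=-Ax$, independent $N(0,I)$ noise vectors and any fixed $x_1$,*
$$n_j^\beta|x_{n_j}|\to\infty\quad\text{a.s.},\qquad n_j=\lceil e^{jT}\rceil .$$

*Proof. The computation times.* Let
$$D_i(n)=\sum_{l\le n}\big((I_l)_{ii}-\theta_i(\log l)\big).$$
When processor $i$ starts an iteration at time $n$, let it last $M$ units if $D_i(n)\ge0$, and one unit otherwise. During a long iteration $D_i$ changes by an amount in $[1-M,0]$. During a short one it changes by an amount in $[0,1)$. Since $D_i(1)\in[0,1)$, induction gives
$$|D_i(n)|\le M\quad\text{for all } n. \tag{6.1}$$

*One period.* Put
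$$Y_n=(w_n,\ w_{n-1}-w_n,\ \dots,\ w_{n-M+1}-w_n)\in\mathbb R^{rM},$$
and call its last $M-1$ blocks the lag part. By (2.2) and (2.3), $Y_n$ obeys a linear recursion with deterministic coefficients and additive noise. Let $\Pi_j$ be its noise-free transition matrix from $n_j$ to $n_{j+1}$. We claim that
$$\Pi_j\to\Pi\oplus0 . \tag{6.2}$$

Consider a noise-free solution with $|Y_{n_j}|\le1$. The following estimates are uniform over such solutions and over $n_j\le n\le n_{j+1}$. The sum of $1/n$ over this range is bounded, so Gronwall's inequality gives $|w_n|\le C$. Hence $w_{n+1}-w_n=O(1/n_j)$. After the first $M$ steps, the lag part and $x_n-w_n$ are therefore $O(1/n_j)$. Thus
$$w_n=w_{n_j}-\sum_{l=n_j}^{n-1}\frac1lI_lAw_l+o(1).$$
Let $x(t)$ solve (1.1) with $x(jT)=w_{n_j}$. Summation by parts using (6.1), followed by a Riemann sum approximation, gives
$$\sum_{l=n_j}^{n-1}\frac1lI_lA\,x(\log l)=\int_{jT}^{\log n}\Theta(t)Ax(t)\,dt+o(1)=w_{n_j}-x(\log n)+o(1).$$
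A second use of Gronwall's inequality gives $w_n-x(\log n)=o(1)$. This proves (6.2).

*An invariant cone.* Write $\mathbb R^{rM}=F_1\oplus F_2$, where $F_1$ is the real spectral subspace of $\Pi\oplus0$ for the eigenvalues of modulus $\varrho$, and $F_2$ corresponds to the other eigenvalues. Choose $\varrho_0<\varrho_1<\varrho_2<\varrho$, with $\varrho_0$ larger than both $e^{-\beta T}$ and the spectral radius on $F_2$. In suitable norms, $\Pi\oplus0$ multiplies lengths by at least $\varrho_2$ on $F_1$ and by at most $\varrho_0$ on $F_2$.

Since $F_1\subset\mathbb R^r\times\{0\}$, some coordinate vector $(e_i,0)$ has a nonzero component in $F_1$. Choose $C_1$ so large that this vector is interior to the cone
$$\{u_1+u_2:\ u_1\in F_1,\ u_2\in F_2,\ \|u_2\|\le C_1\|u_1\|\}.$$
By (6.2), for all large $j$ the matrix $\Pi_j$ maps this cone into itself and multiplies $\|u_1\|$ by at least $\varrho_1$ on it.

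*One noise variable.* Take a large $j_0$ and a starting time $l\in[n_{j_0}-2M,\,n_{j_0}-M)$ of processor $i$. The iterates are affine functions of the noise, so $Z_j=\partial Y_{n_j}/\partial\xi^i_l$ is deterministic. By (2.2),
$$lZ_{j_0}=(e_i,0)+O(1/l).$$
If $j_0$ is large enough, $Z_{j_0}$ is thus a nonzero vector in the cone. Fix such a $j_0$.

For $j\ge j_0$ we have $Z_{j+1}=\Pi_jZ_j$. It follows that $|Z_j|\ge C^{-1}\varrho_1^j$ and $|Z_j|\le C|Z_{j+1}|$. By (6.2), the lag part of $Z_{j+1}$ is $o(|Z_j|)$, hence $o(|Z_{j+1}|)$. Therefore (2.3) gives
$$|\partial x_{n_j}/\partial\xi^i_l|\ge C^{-1}\varrho_1^j$$
for large $j$. Condition on all the other noise variables. Since $\xi^i_l$ is independent of them and has a bounded density,
$$P\{|x_{n_j}|\le j\,n_j^{-\beta}\}\le Cj\,(e^{-\beta T}/\varrho_1)^j .$$
The right side is summable, and the Borel–Cantelli lemma completes the proof. ∎

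The system of Lemma 8 has $\varrho\ge e^{-\beta_0T}>e^{-\beta T}$. Lemmas 8 and 9 together prove the main result.

**Theorem 3.** *Let $M\ge2$ be an integer, $K$ an invertible complex square matrix, $\beta>\kappa(K)$ and $L>0$. There exist*

- *a finite $r$ and a real $r\times r$ matrix $A$, unitarily similar to $K\oplus\bar K\oplus B$, where $B$ is diagonal with entries in $H_L$;*
- *deterministic computation times with values in $\{1,M\}$;*
- *a deterministic sequence $n_j\to\infty$;*

*such that algorithm* (2.1), *with $b(x)=-Ax$, independent $N(0,I)$ noise vectors and any fixed initial value, satisfies*
$$n_j^{\beta}|x_{n_j}|\to\infty\quad\text{a.s.}$$

If $L\ge\kappa(K)$, then $\kappa(A)=\kappa(K)$ by Lemma 1, so the exponent in Theorem 1 is matched as closely as we wish. If $\kappa(K)<\frac12$, we may take $\beta<\frac12$. Then $\sqrt n\,x_n$ is not tight, so the threshold in Theorem 2 cannot be lowered either. If $\kappa(K)<0$, we may take $\beta<0$, and the iterates are a.s. unbounded.

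**Remark.** For a scalar $K=\lambda$ the matrix $A$ is normal. If $\lambda$ is not real and $L\ge\Psi(\lambda)$, then $\lambda$ and $\bar\lambda$ are simple eigenvalues. Thus not even one conjugate pair can be added to the region $\{\Psi\ge\frac12\}$ of admissible eigenvalues for normal matrices.

For example, take $M=2$ and $\lambda=3+\mathrm i\sqrt{55}$, so that $\Psi(\lambda)=\frac14$. For large $L$, all eigenvalues of $A$ have real part at least $3$, which is three times the threshold $M/2$. Yet $\frac14$ is the exact worst-case exponent over these matrices. The loss is due to the variation of the speeds. Indeed, for constant $\Theta$ every eigenvalue of $\Theta A$ has the form $u^*Au/u^*\Theta^{-1}u$, and so has real part at least $\frac32$.

We can now answer the question of Section 1. Call a real invertible matrix $A$ *safe* if the algorithm with $b(x)=-Ax$ and independent $N(0,I)$ noise satisfies $x_n=o(n^{-\delta})$ a.s. for every $\delta<\frac12$, every initial value, and all deterministic computation times obeying (A1). Call a class of real matrices, of arbitrary orders, *coordinate-free* if it is closed under direct sums and orthogonal similarity. The matrices admitted in [1] form such a class.

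**Corollary.** *The real invertible matrices with $\kappa\ge\frac12$ form a maximal coordinate-free class of safe matrices. This class contains every coordinate-free class of safe matrices which includes, for some $L>0$, all real normal matrices with spectrum in $H_L$.*

*Proof.* By Lemma 1 and Theorem 1, the class $\{\kappa\ge\frac12\}$ is coordinate-free and safe. It includes the real normal matrices with spectrum in $H_{1/2}$. Maximality therefore follows from the second assertion.

Suppose a class as in that assertion contains $K$ with $\kappa(K)<\frac12$. Apply Theorem 3 with $\kappa(K)<\beta<\frac12$. The resulting matrix $A$ is not safe. Since $A$ and $K$ are real, the nonreal eigenvalues of $B$ occur in conjugate pairs, so $B$ is unitarily similar to a real normal matrix $B_1$. Real matrices which are unitarily similar are orthogonally similar [14, §2.5]. Hence $A$ is orthogonally similar to $K\oplus K\oplus B_1$ and belongs to the class, a contradiction. ∎

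**Remark.** The enlargement of the matrix cannot be omitted, as the $2\times2$ example in Section 1 shows. The construction draws on the whole unbounded region $H_L$. It gives no sharp exponent for a fixed number of processors, for matrices of bounded norm, or for gains other than $1/n$.
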